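# Shooting through chattering junctions of singular arcs of order two

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the shooting method for control-affine problems with a bounded scalar control and final equality constraints. The known convergence results for singular arcs require arcs of order one and finitely many switchings. We allow singular arcs of intrinsic order two, at whose junctions the control switches infinitely many times. The singular controls are assumed to be interior to the bounds and to satisfy the strict generalized Legendre-Clebsch condition, and the switchings are assumed to be transversal. We construct a finite dimensional shooting mapping of class $C^\infty$. Its derivative is injective if and only if the constraints are qualified and a second variation, involving all the switching times, is nondegenerate. In that case a version of the algorithm that integrates finitely many arcs per iteration converges locally R-quadratically.

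**Keywords:** Optimal control, singular control, chattering, Fuller phenomenon, shooting algorithm, second order conditions.

## 1. INTRODUCTION

A shooting algorithm reduces the optimality system of a control problem to a finite dimensional equation. Newton type methods converge quickly when the solution is a *regular zero* of this equation, that is, when the derivative is injective there. Theorem 15 of Bonnans [2013] proves regularity for a bang arc followed by a singular arc of order one, when a quadratic form is positive on the nonzero critical directions. More general finite concatenations are treated in Aronna et al. [2013], Aronna and Machado [2021] and Aronna et al. [2022], again with singular arcs of order one.

For singular arcs of order two, the switching times accumulate at the junctions. This *chattering* was discovered by Fuller [1963], and it is stable under perturbations, see Kupka [1990] and Zelikin and Borisov [1994]. It makes the usual shooting formulations fail (Zhu et al. [2016], Caponigro et al. [2018]), and Aronna et al. [2022, Remark 2.3] leave its treatment open.

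We show that the shooting theory extends to this case. We consider a scalar control and a normal extremal with transversal switchings and finitely many singular arcs, each interior to the bounds and satisfying the strict generalized Legendre-Clebsch condition. Nothing is assumed on the pattern of switchings at junctions of order two. Higher orders are allowed only when their junctions do not chatter. The precise hypotheses are (H1)-(H3) below.

We integrate away from the singular arcs, so that two real parameters describe the infinitely many switchings of a junction. The resulting shooting mapping is smooth, and Theorem 8 computes the kernel of its derivative in terms of the second variation. At a local solution, regularity is equivalent to qualification together with positivity of this form. This extends Theorem 15 of Bonnans [2013]. Theorem 9 shows that, near a regular zero, an accuracy $\varepsilon$ is reached by integrating $O(\log(1/\varepsilon))$ bang arcs in total. All results are local, and the sequence of singular arcs is supposed to be known.

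## 2. PROBLEMS WITH SINGULAR ARCS

### 2.1 Framework

Let $f_0,f_1:\mathbb R^n\to\mathbb R^n$, $\phi:\mathbb R^n\to\mathbb R$ and $\eta:\mathbb R^n\to\mathbb R^d$ be smooth (of class $C^\infty$), with $d\ge0$. The problem is

$$
\operatorname{Min}\ \phi(y_T);\quad \dot y_t=f_0(y_t)+u_tf_1(y_t),\quad y_0=y^0,\quad \eta(y_T)=0,\quad |u_t|\le1. \tag{P}
$$

Costates $p$ are row vectors, and $\lambda:=(y,p)$. For functions of $\lambda$, set $\vec F:=(F_p,-F_y)$ and $\{F,G\}:=DF\,\vec G$. The symplectic form

$$
\Omega\big((z,\delta p),(\tilde z,\delta\tilde p)\big):=\delta\tilde p\,z-\delta p\,\tilde z
$$

satisfies $\Omega(\vec F,\cdot)=DF$. With $[X,Y]:=X'Y-Y'X$, we have $\{pX,pY\}=p[X,Y]$. Define

$$
h:=pf_0(y),\qquad g=g_0:=pf_1(y),\qquad g_{i+1}:=\{g_i,h\}.
$$

We fix a normal Pontryagin extremal. This is a feasible $(\bar u,\bar y)$, with a costate $\bar p$ and a multiplier $\bar\nu$, such that

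$$
\dot{\bar\lambda}=(\vec h+\bar u\vec g)(\bar\lambda),\qquad \bar p_T=D\ell(\bar y_T),\qquad \bar u\,\Phi=-|\Phi|, \tag{1}
$$

where $\ell:=\phi+\bar\nu\eta$ and $\Phi(t):=g(\bar\lambda_t)$. The switching function $\Phi$ is $C^1$, with $\dot\Phi=g_1(\bar\lambda)$.

### 2.2 Structure of the extremal

Let $I\subset[0,T]$ be a closed interval of positive length on which $\Phi=0$. We call it a *singular arc of order* $q\ge1$ if $\{g_i,g\}$ vanishes identically near $\bar\lambda(I)$ for $i\le 2q-2$, and if on $\bar\lambda(I)$

$$
(-1)^q\beta>0,\quad |\Upsilon|<1,\qquad\text{where }\ \beta:=\{g_{2q-1},g\},\quad \Upsilon:=-g_{2q}/\beta. \tag{2}
$$

For $q=2$, the bracket condition amounts to $[[f_1,f_0],f_1]=0$ near the arc. A *junction* is an end point of a singular arc lying in $(0,T)$. Our hypotheses are:

**(H1)** There are $J\ge1$ pairwise disjoint singular arcs $I_1,\dots,I_J$, listed in increasing time.

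**(H2)** On each compact interval disjoint from them, $\bar u$ is piecewise constant with values $\pm1$. At its discontinuities there, called *switching times*, $\dot\Phi\neq0$.

**(H3)** Switching times do not accumulate at junctions of order $q\ge3$.

The set of switching times is denoted by $\mathcal T$. A *bang arc* is a maximal open interval on which $\bar u=1$, or on which $\bar u=-1$. We say that *strict complementarity* holds if $\Phi$ vanishes only on $\mathcal T$ and on the singular arcs. This is assumed only where stated.

Near a singular arc, any trajectory of $\vec h+u\vec g$ satisfies

$$
\dot g_i=g_{i+1}\quad(i\le2q-2),\qquad \dot g_{2q-1}=\beta\,(u-\Upsilon). \tag{3}
$$

Jacobi's identity reads $\{\{g_i,g_j\},h\}=\{g_{i+1},g_j\}+\{g_i,g_{j+1}\}$. By induction on $i+j$, the bracket $\{g_i,g_j\}$ is zero if $i+j\le2q-2$, and equals $\pm\beta$ if $i+j=2q-1$. So the matrix $(\{g_i,g_j\})_{i,j<2q}$ is invertible, and

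$$
\Sigma:=\{g_0=\dots=g_{2q-1}=0\}
$$

is, near the arc, a manifold of dimension $2n-2q$. The *singular field* $\vec h+\Upsilon\vec g$ is tangent to $\Sigma$, and $\bar\lambda$ follows it on the arc.

At a junction $\tau$, set $e=1$ for an exit point and $e=-1$ for an entry point, and let $x(s):=\Phi(\tau+es)$. For small $s\ge0$,

$$
x^{(2q)}=\beta(\bar u-\Upsilon),\qquad \bar u\,x=-|x|,\qquad x(0)=\dots=x^{(2q-1)}(0)=0. \tag{4}
$$

Since $|\bar u|=1>|\Upsilon|$, the function $x$ does not vanish identically on any interval $(0,s)$. If $q=1$, then $(xx')'\ge x'^2$, so that $x\ne0$ for small $s>0$. Hence, when $q\neq2$, a bang arc is adjacent to the junction, which we then call *simple*. Junctions of order two will be called *chattering*.

## 3. CHATTERING JUNCTIONS

In this section $\tau$ is a chattering junction, $\bar\xi:=\bar\lambda_\tau$, and primes denote derivatives with respect to $s$.

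### 3.1 The model equation

Set $b:=\beta(\bar\xi)>0$ and $c:=\Upsilon(\bar\xi)\in(-1,1)$. A *model solution* is a function $x\in W^{4,\infty}_{loc}[0,\infty)$ that vanishes identically on no interval $(0,s)$ and satisfies, for some measurable $u$,

$$
x''''=b(u-c),\quad |u|\le1,\quad ux=-|x|,\quad x(0)=\dots=x'''(0)=0. \tag{5}
$$

Define

$$
L[x]:=x'x''-xx''',\qquad\text{so that}\qquad L[x]'=(x'')^2-xx''''. \tag{6}
$$

Model solutions, as well as the solution of (4) for small $s$, satisfy $-xx''''\ge c_0|x|$ with $c_0>0$. Thus $L[x]>0$ for $s>0$, and the positive zeros of $x$ are simple. They accumulate at $0$: if $x$ had a constant sign on $(0,s)$, then $x''''$, and therefore $x$, would have the opposite sign. A zero with $x'>0$ is called *upward*.

**Lemma 1.** *Let $x$ be as in (4). As $\mu\downarrow0$, the functions $\mu^{-4}x(\mu\,\cdot)$ are relatively compact in $C^3_{loc}[0,\infty)$, and each limit is a model solution.*

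**Proof** Compactness follows from the bound on $x''''$. Taking weak\* limits of the controls, we see that the limits satisfy (5). Since $L[\mu^{-4}x(\mu\,\cdot)](s)=\mu^{-5}L[x](\mu s)$, it remains to bound $L(s):=L[x](s)$ from below by a positive multiple of $s^5$.

Set $M(s):=\max_{0\le i\le3}|x^{(i)}(s)|^{1/(4-i)}$. Then $M(s)\le Cs$ and $0<L(s)\le2M(s)^5$. The functions $t\mapsto M^{-4}x(s+Mt)$, where $M=M(s)$, lie in a compact subset of $C^3[0,1]$ not containing $0$. So their $L^1$ norms are bounded below, and (6) gives $L(s+M)\ge L(s)+c_1M^5$. As $L(s)/M^5\le2$, we deduce that

$$
L(s+M)^{1/5}\ge L(s)^{1/5}+c_2M,\qquad c_2>0.
$$

Given $0<s_0<s$, define $s_{j+1}:=s_j+M(s_j)$. The increments are at least $(L(s_0)/2)^{1/5}$, so that $s_j\le s<s_{j+1}\le(1+C)s_j$ for some $j$. Therefore

$$
L(s)^{1/5}\ge c_2(s_j-s_0)\ge c_2\big(s/(1+C)-s_0\big).
$$

We conclude by letting $s_0\downarrow0$. $\square$

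At an upward zero, we write

$$
(x',x'',x''')=(r^3,\,r^2\alpha_1,\,r\alpha_2),\qquad r>0,\quad\alpha\in\mathbb R^2. \tag{7}
$$

**Lemma 2.** *(i) Exactly one model solution has an upward zero at $s=1$. Its upward zeros are the powers $\Lambda^k$, $k\in\mathbb Z$, of some $\Lambda>1$. It satisfies $x(\Lambda s)=\Lambda^4x(s)$, so that $\alpha$ has the same value $\bar\alpha$ at all of them.*

*(ii) For $\alpha$ near $\bar\alpha$, the passage from one upward zero to the next under $x''''=-b(\operatorname{sign}x+c)$ is a smooth map $(r,\alpha)\mapsto(r\rho(\alpha),\alpha^+(\alpha))$. The eigenvalues of $D\alpha^+(\bar\alpha)$ are $\Lambda^{-4}$ and $\Lambda^{-5}$.*

**Proof** (i) Model solutions exist by Lemma 1, and their set is invariant under the dilations $x\mapsto\mu^{-4}x(\mu\,\cdot)$. Their zeros are unbounded, since between zeros $x''''$ is a nonzero constant with sign opposite to that of $x$.

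Let $x,\tilde x$ be model solutions with upward zeros $s_1,\tilde s_1$ at which the slopes are equal. Extend them by $0$ for $s<0$, with $u=c$, and set $\Delta:=x(s_1+\cdot)-\tilde x(\tilde s_1+\cdot)$. By (5), $\Delta\Delta''''\le0$, so that $L[\Delta]'\ge(\Delta'')^2$. But $L[\Delta]$ vanishes near $-\infty$ and at $0$. Hence $\Delta=0$ on $(-\infty,0]$, which implies $s_1=\tilde s_1$. The zeros being simple, the continuation beyond $s_1$ is unique, and $x=\tilde x$.

Any two slopes can be matched by a dilation. Doing so for two solutions with an upward zero at $1$ gives uniqueness. Doing so for two consecutive upward zeros of one solution gives self-similarity.

(ii) The map is smooth because the zeros are simple, and it has the stated form by dilation invariance. The quantity

$$
x'x'''-\tfrac12(x'')^2+b(|x|+cx)
$$

is a first integral, equal to zero along model solutions. At an upward zero it equals $r^4\iota(\alpha)$, where $\iota(\alpha):=\alpha_2-\frac12\alpha_1^2$. So $\iota(\alpha^+)=\rho^{-4}\iota(\alpha)$, with $\iota(\bar\alpha)=0$ and $\rho(\bar\alpha)=\Lambda$. Differentiating at $\bar\alpha$, we find the eigenvalue $\Lambda^{-4}$.

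The two vector fields of $\mathbb R^4$ corresponding to $u=\pm1$ are divergence free, and have the same normal component $x'$ on $\{x=0\}$. So the map preserves the flux form

$$
x'\,dx'\wedge dx''\wedge dx'''=3r^8\,dr\wedge d\alpha_1\wedge d\alpha_2.
$$

It follows that $\det D\alpha^+=\rho^{-9}$, and the other eigenvalue is $\Lambda^{-5}$. $\square$

### 3.2 The return map

Complete the functions $x_i:=e^ig_i$, $0\le i\le3$, into a chart $(x_0,\dots,x_3,\pi)$ near $\bar\xi$, with $\pi\in\mathbb R^{2n-4}$. As in (7), points with $x_0=0<x_1$ have coordinates $P=(r,\alpha,\pi)$.

Starting from such a point, set $s=r\tilde s$ and $x_i=r^{4-i}\tilde x_i$. For constant $u$, equations (3) and the equation for $\pi$ become

$$
\frac{d\tilde x_i}{d\tilde s}=\tilde x_{i+1}\ \ (i\le2),\qquad \frac{d\tilde x_3}{d\tilde s}=\beta(u-\Upsilon),\qquad \frac{d\pi}{d\tilde s}=re\,D\pi\,(\vec h+u\vec g).
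$$

The right-hand sides are evaluated at $(r^4\tilde x_0,\dots,r\tilde x_3,\pi)$, and so are smooth in $r$ near $0$. For $r=0$ we obtain the model equation, with coefficients frozen at the point of $\Sigma$ with coordinate $\pi$.

The zeros of the model solution are simple. By the implicit function theorem (IFT), an arc $u=-1$ followed by an arc $u=1$, each ending at the next zero of $g$, defines a *return map*

$$
R(r,\alpha,\pi)=(r\rho,\alpha^+,\pi^+).
$$

The two arcs have durations $r\vartheta_1$ and $r\vartheta_2$. The functions $\rho,\alpha^+,\pi^+,\vartheta_1,\vartheta_2$ are smooth near $(0,\bar\alpha,\pi(\bar\xi))$, and $\pi^+=\pi$ when $r=0$. For $r>0$, both arcs satisfy $u=-\operatorname{sign}g$.

By Lemma 2(ii) and the IFT, for $\xi\in\Sigma$ near $\bar\xi$, the map $\alpha^+(0,\cdot,\pi(\xi))$ has a fixed point $\alpha(\xi)$ near $\bar\alpha$, smooth in $\xi$. Let $\Lambda(\xi)$ be the corresponding value of $\rho$.

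### 3.3 A family of chattering arcs

We look for sequences such that $P_k=R(P_{k+1})$, $k\ge0$, of the form

$$
r_k=\sigma\Lambda(\xi)^{-k}\exp X^1_k,\qquad \alpha_k=\alpha(\xi)+X_k^2,\qquad \pi_k=\pi(\xi)+X^3_k. \tag{8}
$$

The equation for $X_k=(X_k^1,X^2_k,X^3_k)$ is

$$
X_k=\Psi\big(\xi,\sigma\Lambda(\xi)^{-k-1},X_{k+1}\big), \tag{9}
$$

where

$$
\Psi(\xi,\varsigma,X):=\big(X^1+\log(\rho/\Lambda(\xi)),\ \alpha^+-\alpha(\xi),\ \pi^+-\pi(\xi)\big),
$$

and $\rho,\alpha^+,\pi^+$ are evaluated at $(\varsigma\exp X^1,\alpha(\xi)+X^2,\pi(\xi)+X^3)$. We have $\Psi(\xi,0,0)=0$. The matrix $D_X\Psi(\bar\xi,0,0)$ is block triangular, with diagonal blocks $1$, $D\alpha^+(\bar\alpha)$ and the identity. Its spectral radius is therefore $1$.

Fix $\gamma\in(1/\Lambda,1)$ and $K\in(1,1/\gamma)$. Choose a norm such that $|D_X\Psi|\le K$ near $(\bar\xi,0,0)$. Let $\mathcal E$ be the Banach space of sequences with norm $\|X\|:=\sup_k\gamma^{-k}|X_k|$.

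**Lemma 3.** *For small $\delta>0$, and $(\xi,\sigma)$ near $(\bar\xi,0)$, equation (9) has a unique solution with $\|X\|\le\delta$. It is a smooth function of $(\xi,\sigma)$ with values in $\mathcal E$. For $\sigma>0$ it defines an extremal arc with $u=-\operatorname{sign}g$, issued from $\xi$ at $s=0$. The durations of the two bang arcs between $P_{k+1}$ and $P_k$, and their derivatives of any fixed order in $(\xi,\sigma)$, are $O(\gamma^k)$.*

**Proof** The right-hand side of (9) is a contraction of the ball of radius $\delta$ of $\mathcal E$, with constant $K\gamma<1$. It maps this ball into its interior if $|\sigma|$ is small.

It is also smooth in $(\xi,\sigma,X)$. Indeed, $1/\Lambda(\xi)$ stays below a constant less than $\gamma$, so that $(\sigma\Lambda(\xi)^{-k-1})_k$ is a smooth function of $(\xi,\sigma)$ for the weighted norm. Moreover $\Psi(\xi,\varsigma,X)=G(\xi,\varsigma,X)(\varsigma,X)$ for a smooth matrix $G$. Superposition by $G$ is smooth on bounded sequences, and multiplication by a bounded sequence is a continuous bilinear operation on $\mathcal E$. The IFT gives the smoothness of the fixed point.

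The durations are $r_{k+1}\vartheta_i(P_{k+1})$, whence their estimates. They are summable and the points $P_k$ converge to $\xi$, so that the bang arcs can be concatenated. $\square$

**Lemma 4.** *Near $\tau$, on the nonsingular side, $\bar\lambda$ is the arc of Lemma 3 with parameters $(\bar\xi,\bar\sigma)$. The number $\bar\sigma>0$ can be taken arbitrarily small.*

**Proof** Let $s_k\downarrow0$ be the successive upward zeros of $x$, and let $P_k$ be the corresponding points of $\bar\lambda$. By Lemmas 1 and 2(i), $s_k^{-4}x(s_k\,\cdot)$ converges to the model solution with an upward zero at $1$. So $\alpha_k\to\bar\alpha$, and $r_k/s_k$ has a positive limit.

For large $k$ we then have $P_k=R(P_{k+1})$, and $r_k/r_{k+1}\to\Lambda$. Hence $r_k$, $s_k$ and $\pi_k-\pi(\bar\xi)$ are $O(\gamma^k)$. By Lemma 2(ii), for a suitable norm, some $c_3<1$ and large $k$,

$$
|\alpha_k-\bar\alpha|\le c_3|\alpha_{k+1}-\bar\alpha|+C\gamma^k.
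$$

Iterating, we get $\alpha_k-\bar\alpha=O(\gamma^k)$. Consequently $\log(r_k/(\Lambda r_{k+1}))=O(\gamma^k)$, and $r_k=\sigma_*\Lambda^{-k}\exp O(\gamma^k)$ for some $\sigma_*>0$.

Now shift the indices by $k_0$. We obtain a solution of (9) with $\bar\sigma=\sigma_*\Lambda^{-k_0}$ and $\|X\|=O(\gamma^{k_0})$. For large $k_0$, it is the one of Lemma 3. $\square$

## 4. THE SHOOTING APPROACH

### 4.1 The shooting mapping

Choose $0=T_0<\dots<T_J=T$ such that $I_j\subset[T_{j-1},T_j]$, with $T_1,\dots,T_{J-1}$ inside bang arcs. Choose also a time $o_j$ interior to $I_j$. The parameter $\theta_j$ of the *block* $[T_{j-1},T_j]$ consists of:

- a point of $\Sigma$ near $\bar\lambda_{o_j}$, in local coordinates;
- the junction times of $I_j$;
- one number $\sigma$ for each chattering junction of $I_j$.

We define $\lambda^j(\cdot\,;\theta_j)$ by integrating from $o_j$ in both directions. We first follow the singular field, up to the junction times or to $0$ or $T$. At a simple junction we go on with the same constant control as $\bar u$. At a chattering junction we insert the arc of Lemma 3 issued from the point reached, up to $P_0$. Finitely many switchings remain before the ends of the block. Each is located by solving $g=0$, which by (H2) and the IFT depends smoothly on $\theta_j$.

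With $\theta:=(\theta_1,\dots,\theta_J,\nu)$, the *shooting mapping* is

$$
\mathcal S(\theta):=\begin{pmatrix}y^1(0)-y^0\\ \big(\lambda^j(T_j)-\lambda^{j+1}(T_j)\big)_{1\le j<J}\\ p^J(T)-D(\phi+\nu\eta)(y^J(T))\\ \eta(y^J(T))\end{pmatrix}. \tag{10}
$$

By Lemma 4, the reference extremal corresponds to a zero $\bar\theta$. By Lemma 3, $\mathcal S$ is smooth near $\bar\theta$.

There are $2nJ+d$ equations. The system is square when all singular arcs lie in $(0,T)$ and have order at most two, since each $\theta_j$ then has dimension $2n$. Otherwise it is overdetermined.

Under strict complementarity, the zeros of $\mathcal S$ near $\bar\theta$ are Pontryagin extremals. Indeed, the sign condition follows from Lemma 3 near chattering junctions and from (3) near simple ones. Elsewhere it follows from the $C^1$ closeness of the switching functions.

### 4.2 The linearized shooting equations

Moving a chattering junction moves infinitely many switching times by almost the same amount, so that the linearized control is not a finite measure. Its primitive is nevertheless bounded. We therefore use the transformation of Goh [1966].

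A function $w$ is *admissible* if it is bounded, constant on each bang arc, and Lipschitz in the interior of each singular arc. Its jump at $t\in\mathcal T$ is denoted by $a_t$. Functions of $\lambda$ are now evaluated along $\bar\lambda$, and $A:=D\vec h+\bar uD\vec g$. Note that

$$
\tfrac{d}{dt}\vec g=A\vec g+\vec g_1. \tag{11}
$$

Consider Lipschitz solutions $\omega$ of the first equation below, with the associated quantities:

$$
\dot\omega=A\omega-w\vec g_1,\qquad \delta\lambda=(z,\delta p):=\omega+w\vec g,\qquad\psi:=Dg\,\omega=Dg\,\delta\lambda. \tag{12}
$$

By (11), replacing $(\omega,w)$ with $(\omega-C\vec g,w+C)$, for a constant $C$, gives another solution with the same $\delta\lambda$. We call this a *shift*.

We have $\dot\psi=Dg_1\omega+w\{g_1,g\}$. Since $A$ is a Hamiltonian matrix, two solutions satisfy

$$
\tfrac d{dt}\Omega(\omega,\tilde\omega)=\tilde w\dot\psi-w\dot{\tilde\psi},\qquad \Omega(\delta\lambda,\delta\tilde\lambda)=\Omega(\omega,\tilde\omega)+w\tilde\psi-\tilde w\psi. \tag{13}
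$$

A solution $(\omega,w)$ of (12), with $w$ admissible, is a *Jacobi pair* if

$$
\psi=0\ \text{ on the singular arcs},\qquad \psi(t)+\tfrac12|\dot\Phi(t)|\,a_t=0\quad(t\in\mathcal T). \tag{14}
$$

We need two properties of such pairs.

First, inside a singular arc, $\delta\dot\lambda=A\delta\lambda+\dot w\vec g$. Differentiating $\psi=0$ repeatedly, we obtain $Dg_i\,\delta\lambda=0$ for $i<2q$, and $\dot w=D\Upsilon\,\delta\lambda$. So $\delta\lambda$ is tangent to $\Sigma$ and solves the linearization of the singular field.

Second, for two Jacobi pairs, $\Omega(\delta\lambda,\delta\tilde\lambda)$ is constant on any interval disjoint from the singular arcs. By (13), it is constant on bang arcs, and its jump at $t\in\mathcal T$ is $a_t\tilde\psi(t)-\tilde a_t\psi(t)=0$.

**Lemma 5.** *Differentiation of $\lambda^j$ at $\bar\theta_j$ defines an isomorphism from the space of the $\delta\theta_j$ onto the space of Jacobi pairs on the block with $w(o_j)=0$. Under it, $\delta\lambda_t=D_{\theta_j}\lambda^j(t;\bar\theta_j)\delta\theta_j$ except at switching and junction times.*

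**Proof** We drop the index $j$.

*a) The derivative is a Jacobi pair.* Let $u(\cdot\,;\theta)$ be the control, and set $U(t;\theta):=\int_o^tu(s;\theta)\,ds$. By Lemma 3, the derivatives of the durations of the bang arcs are uniformly summable. So the switching and junction times, and the values of $U$ at these times, are $C^1$ in $\theta$, with a common bound on their derivatives. On bang arcs $U$ is affine in $t$, and on the singular arc it is smooth in $(t,\theta)$.

Thus each point of the graph of $U(\cdot\,;\bar\theta)$ is within $C|\theta-\bar\theta|$ of the graph of $U(\cdot\,;\theta)$. These functions being $1$-Lipschitz, we get

$$
\|U(\cdot\,;\theta)-U(\cdot\,;\bar\theta)\|_\infty=O(|\theta-\bar\theta|).
$$

Except at switching and junction times, $U$ and $\lambda$ are differentiable at $\bar\theta$. The function $w:=D_\theta U\,\delta\theta$ is admissible. At a switching time or a simple junction with variation $\delta t$, its jump is $-[\bar u]\,\delta t$, where $[\bar u]\neq0$ is the jump of $\bar u$.

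Let $\lambda^\varepsilon,u^\varepsilon,U^\varepsilon$ correspond to $\bar\theta+\varepsilon\delta\theta$. Set $W^\varepsilon:=U^\varepsilon-U^0$ and $\omega^\varepsilon:=\lambda^\varepsilon-\bar\lambda-W^\varepsilon\vec g(\bar\lambda)$. Then

$$
\dot\omega^\varepsilon=(\vec h+u^\varepsilon\vec g)(\lambda^\varepsilon)-(\vec h+u^\varepsilon\vec g)(\bar\lambda)-W^\varepsilon\tfrac d{dt}\vec g(\bar\lambda).
$$

By Gronwall's lemma, $\omega^\varepsilon=O(\varepsilon)$ uniformly. Divide the integral form of this equation by $\varepsilon$. Since $u^\varepsilon\to\bar u$ a.e., dominated convergence and (11) give (12) on the whole block, across the junctions.

On the singular arc $g(\lambda^\varepsilon)=0$, so that $\psi=0$. At $t\in\mathcal T$ we have $\psi(t)+\dot\Phi(t)\delta t=0$ and $[\bar u]=-2\operatorname{sign}\dot\Phi(t)$. This proves (14).

*b) Injectivity.* Assume that the pair is zero. Then the point of $\Sigma$ has zero variation, and so have all switching times and simple junction times.

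Let $\tau$ be a chattering junction, and $t_k=\tau+es_k$ the time of $P_k$. Since $\delta t_k=0$ and $\delta s_k=O(\gamma^k)$, we get $\delta\tau=0$. So the junction point $\xi$ has zero variation. The same holds for $r_k^3=e\,g_1(\lambda(t_k))$, and hence $\partial_\sigma r_k\,\delta\sigma=0$. By (8),

$$
\partial_\sigma r_k=\Lambda^{-k}\exp(X^1_k)\,(1+\bar\sigma\,\partial_\sigma X_k^1),
$$

which is nonzero for large $k$. Thus $\delta\sigma=0$.

*c) Surjectivity.* A Jacobi pair with $w(o)=0$ is determined on the singular arc by $\delta\lambda_o$, a tangent vector to $\Sigma$. For a junction $\tau$, let $t_*$ be the end of the block on its side. Let $\mathcal V$ be the space of Jacobi pairs between $o$ and $t_*$ with $w(o)=0$, and let $\mathcal N$ be the subspace of those vanishing on the singular arc. In view of b), it suffices to prove that $\dim\mathcal N\le1$ if $\tau$ is simple, and $\dim\mathcal N\le2$ if it is chattering.

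In the simple case, an element of $\mathcal N$ has $\omega_\tau=0$. By (12) and (14), it is determined by the value of $w$ on the adjacent bang arc.

In the chattering case, a) gives $\dim\mathcal V=2n-4+\dim\mathcal N$. We claim that the evaluation of $\delta\lambda$ at $t_*$ is injective on $\mathcal V$. If $\delta\lambda_{t_*}=0$, then after a shift both $\omega$ and $w$ vanish at $t_*$. By (12) and (14), they vanish on each of the successive bang arcs, so that $\omega_\tau=0$. The limit of $\delta\lambda$ at $\tau$ from the singular side is then a multiple of $\vec g$, and it is tangent to $\Sigma$. As $Dg_3\,\vec g=\beta\neq0$, this limit is zero. So the shifted pair also vanishes on the singular arc. Since $w(o)=0$, the shift was trivial, and the claim follows.

Take now $(\omega,w)\in\mathcal V$ and $(\tilde\omega,\tilde w)\in\mathcal N$. Between $\tau$ and $t_*$, the expression

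$$
\Omega(\delta\lambda,\delta\tilde\lambda)=\Omega(\omega,\tilde\omega)+w\tilde\psi-\tilde w\psi
$$

is constant. It tends to zero at $\tau$, because $\tilde\omega$, $\tilde\psi$ and $\psi$ are continuous and vanish there, while $w$ and $\tilde w$ are bounded. The images of $\mathcal V$ and $\mathcal N$ in $\mathbb R^{2n}$ are therefore $\Omega$-orthogonal. It follows that $\dim\mathcal V+\dim\mathcal N\le2n$, that is, $\dim\mathcal N\le2$. $\square$

### 4.3 The second variation

Let $\mathcal W$ be the space of admissible functions on $[0,T]$ with $w(0+)=0$, identified when equal a.e., and set $w_T:=w(T-)$. The state part $\zeta$ of $\omega$ in (12) satisfies

$$
\dot\zeta=(f_0'+\bar uf_1')\zeta-w[f_1,f_0],\qquad z=\zeta+wf_1.
$$

So the conditions $\zeta_0=0$ and $\delta p_T=z_T^\top\ell''(\bar y_T)$ select a unique solution of (12). We denote by $z_T[w]$ and $\psi[w]$ its final state and its function $\psi$. For Lipschitz $\psi$, let

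$$
\langle w,\psi\rangle:=w_T\psi(T)-\int_0^Tw\dot\psi\,dt.
$$

By (13), two solutions of (12) whose state parts $\zeta$ vanish at $0$ satisfy

$$
\Omega(\delta\lambda_T,\delta\tilde\lambda_T)=\langle w,\tilde\psi\rangle-\langle\tilde w,\psi\rangle. \tag{15}
$$

Hence $B_0(w,\tilde w):=\langle\tilde w,\psi[w]\rangle$ is symmetric. It is defined and continuous for $(w,w_T)\in L^2\times\mathbb R$. If $w$ is the primitive of a bounded function $v$, an integration by parts gives

$$
B_0(w,w)=\int_0^Tv\,\psi[w]\,dt=\int_0^TH''(v,z)^2dt+\ell''(\bar y_T)(z_T)^2,
$$

where $H''$ is the Hessian of $h+ug$ with respect to $(u,y)$. So $B_0$ is the continuous extension of the Hessian of the Lagrangian. On $\mathcal W$ we define

$$
B(w,\tilde w):=B_0(w,\tilde w)+\tfrac12\sum_{t\in\mathcal T}|\dot\Phi(t)|\,a_t\tilde a_t,\qquad Q(w):=\tfrac12B(w,w). \tag{16}
$$

The series converges, since the jumps are bounded and, by Lemma 4, $|\dot\Phi|$ decreases geometrically along the switching times of a chattering junction. The linearized constraint and the *critical space* are

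$$
\Gamma w:=D\eta(\bar y_T)z_T[w],\qquad \mathcal C:=\{w\in\mathcal W;\ \Gamma w=0\}.
$$

We say that the constraints are *qualified* if $\Gamma\mathcal W=\mathbb R^d$.

**Lemma 6.** *If the constraints are qualified and $\bar u$ is a local solution of (P) for the $L^1$ norm, then $Q\ge0$ on $\mathcal C$.*

**Proof** Let $\mathcal W_f$ consist of the $w\in\mathcal W$ that are continuous at the junctions and have finitely many nonzero jumps. Given $w\in\mathcal W$, we modify it near each junction. Between the junction and a nearby bang arc, we give it its value on that arc. On a short part of the singular arc, we interpolate linearly. This produces elements of $\mathcal W_f$ converging to $w$ in $L^2$, with the same $w_T$, and with each jump either kept or removed. So $Q$ and $\Gamma$ converge.

In particular there are $w^1,\dots,w^d\in\mathcal W_f$ whose images by $\Gamma$ form a basis. Correcting the approximations with them, we may assume that $w\in\mathcal C\cap\mathcal W_f$.

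With a small $\tilde w\in\mathcal W_f$ we associate a control as follows. Move each $t\in\mathcal T$ by $\frac12\tilde a_t\operatorname{sign}\dot\Phi(t)$, and add $\dot{\tilde w}$ to $\bar u$ on the singular arcs. For $\tilde w=\varepsilon w+\sum\mu_iw^i$ with $(\varepsilon,\mu)$ small, this control respects the bounds. The value of $\eta(y_T)$ is then a smooth function of $(\varepsilon,\mu)$, whose linear part is $\Gamma\tilde w$. By the IFT, some choice $\mu=o(\varepsilon)$ gives a feasible control $\bar u+v^\varepsilon$, with $\|v^\varepsilon\|_1=O(\varepsilon)$. Its primitive $W^\varepsilon:=\int_0^\cdot v^\varepsilon$ is such that $W^\varepsilon/\varepsilon\to w$ in $L^2$ and at time $T$.

The state equation is affine in the control, so that $u\mapsto\ell(y_T[u])$ is smooth near $\bar u$ in $L^1$. The increment of the cost is therefore

$$
\int_0^T\Phi v^\varepsilon dt+\tfrac12B_0(W^\varepsilon,W^\varepsilon)+O(\varepsilon^3).
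$$

The integral equals $\frac14\varepsilon^2\sum|\dot\Phi(t)|a_t^2+o(\varepsilon^2)$. So the increment is $\varepsilon^2Q(w)+o(\varepsilon^2)$, and the result follows. $\square$

### 4.4 Regularity of the zero

**Lemma 7.** *The kernel of $D\mathcal S(\bar\theta)$ is isomorphic to the space of the $(w,\delta\nu)\in\mathcal C\times\mathbb R^{d*}$ such that*

$$
B(w,\tilde w)+\delta\nu\,\Gamma\tilde w=0\quad\text{for all }\tilde w\in\mathcal W. \tag{17}
$$

**Proof** By Lemma 5, an element of the kernel amounts to $\delta\nu$ and one Jacobi pair per block, such that $\delta\lambda$ matches at $T_1,\dots,T_{J-1}$ and

$$
z_0=0,\qquad\delta p_T=z_T^\top\ell''(\bar y_T)+\delta\nu\,D\eta(\bar y_T),\qquad D\eta(\bar y_T)z_T=0. \tag{18}
$$

There is a unique choice of shifts on the blocks for which $w(0+)=0$ and $w$ is continuous at these times. So the kernel is isomorphic to the space of $\delta\nu$ and Jacobi pairs on $[0,T]$ satisfying (18), with $w\in\mathcal W$.

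For given $(w,\delta\nu)$, the first two conditions in (18) determine the solution of (12), and the third one means that $w\in\mathcal C$. We have $\psi=\psi[w]+\psi^\nu$, where $\psi^\nu$ corresponds to $(0,\delta\nu)$. By (15), $\langle\tilde w,\psi^\nu\rangle=\delta\nu\,\Gamma\tilde w$. The left-hand side of (17) is thus

$$
\langle\tilde w,\psi\rangle+\tfrac12\sum_{t\in\mathcal T}|\dot\Phi(t)|a_t\tilde a_t. \tag{19}
$$

It remains to check that (19) vanishes on $\mathcal W$ if and only if (14) holds.

If it vanishes, take for $\tilde w$ the indicator function of $(t,T]$ with $t\in\mathcal T$, and then the primitive of any bounded function supported in a singular arc. This gives (14).

Conversely, assume (14). Remove small neighborhoods of the junctions, and integrate by parts on the remaining bang arcs. The boundary terms $\tilde w\psi$ near the junctions tend to zero, since $\tilde w$ is bounded and $\psi$ vanishes there. In the limit, $\langle\tilde w,\psi\rangle=\sum_{t\in\mathcal T}\tilde a_t\psi(t)$, the series converging absolutely by (14). So (19) is zero. $\square$

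**Theorem 8.** *Let (H1)-(H3) hold. Then $\mathcal S$ is of class $C^\infty$ near its zero $\bar\theta$, and*

$$
\dim\ker D\mathcal S(\bar\theta)=(d-\operatorname{rank}\Gamma)+\dim\{w\in\mathcal C;\ B(w,\cdot)=0\text{ on }\mathcal C\}. \tag{20}
$$

*In particular, $\bar\theta$ is a regular zero if the constraints are qualified and*

$$
Q(w)>0\quad\text{for every nonzero }w\in\mathcal C. \tag{21}
$$

*If $\bar u$ is a local solution of (P) for the $L^1$ norm, these two conditions are also necessary for regularity.*

**Proof** Smoothness was obtained in Section 4.1. A linear form on $\mathcal W$ vanishes on $\mathcal C$ if and only if it is of the form $\delta\nu\,\Gamma$. So $(w,\delta\nu)\mapsto w$ maps the space of Lemma 7 onto the last space in (20). Its kernel is $\{\delta\nu;\ \delta\nu\,\Gamma=0\}$, which proves (20) and the sufficiency.

Assume that $\bar\theta$ is regular and $\bar u$ is a local solution. By (20) the constraints are qualified, and by Lemma 6, $Q\ge0$ on $\mathcal C$. If $w\in\mathcal C$ and $Q(w)=0$, the Cauchy-Schwarz inequality gives $B(w,\cdot)=0$ on $\mathcal C$. Then $w=0$ by (20). $\square$

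Consider the case $d=0$, with one bang arc followed by a singular arc of order one ending at $T$. This is the setting of Bonnans [2013, Section 6], after adding an inactive upper bound and rescaling the control. Then $w=0$ before $\tau$, and $w=a+\int_\tau^\cdot v$ after $\tau$. By the continuity of $B_0$ and the approximation in Lemma 13 of that paper, $Q(w)$ is its form $Q(v,a)$. The kernel of its shooting mapping is also given by (12), (14) and (18). So in this case the sufficiency part of Theorem 8 reduces to its Theorem 15.

## 5. THE ALGORITHM

### 5.1 Truncation of the chattering arcs

The mapping $\mathcal S$ involves infinitely many arcs. We define a computable approximation $\mathcal S_N$ by changing one step of Section 4.1. At a chattering junction, we replace the point $\xi$ by the point with coordinates

$$
(r,\alpha,\pi)=\big(\sigma\Lambda(\xi)^{-N},\alpha(\xi),\pi(\xi)\big).
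$$

From there, starting at the junction time, we apply the return map $N$ times, and then continue as before. The quantities $\alpha(\xi)$ and $\Lambda(\xi)$ come from a planar fixed point problem for the model equation. Evaluating $\mathcal S_N$ requires $O(N)$ bang arcs. The Gauss-Newton iteration, which is Newton's method in the square case, is

$$
\theta^{i+1}=\theta^i-D\mathcal S_{N_i}(\theta^i)^\dagger\,\mathcal S_{N_i}(\theta^i), \tag{22}
$$

where $\dagger$ denotes the pseudo-inverse.

**Theorem 9.** *Let (H1)-(H3) hold. There exist $\kappa\in(0,1)$ and a neighborhood of $\bar\theta$ on which $\|\mathcal S_N-\mathcal S\|_{C^1}\le C\kappa^N$ for all large $N$. If $\bar\theta$ is a regular zero, then for $\theta^i$ near $\bar\theta$ and large $N_i$,*

$$
|\theta^{i+1}-\bar\theta|\le C\big(|\theta^i-\bar\theta|^2+\kappa^{N_i}\big). \tag{23}
$$

*In that case, if $\theta^0$ is close to $\bar\theta$ and $N_i=2^iN_0$ with $N_0$ large, then $|\theta^i-\bar\theta|\le\delta^{2^i}$ for some $\delta<1$. An accuracy $\varepsilon$ is reached in $O(\log\log(1/\varepsilon))$ iterations, integrating $O(\log(1/\varepsilon))$ bang arcs in total.*

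**Proof** The truncated arc corresponds to the solution $X^N$ of (9) for $k<N$, with $X^N_N=0$. As in Lemma 3, it stays in the region where $|D_X\Psi|\le K$. Let $D$ denote the derivative in $(\xi,\sigma)$. Set $\Delta_k:=|X_k^N-X_k|$ and $\Delta'_k:=|DX^N_k-DX_k|$.

By Lemma 3, $\Delta_N+\Delta'_N\le C\gamma^N$ and the $DX_k$ are bounded. From (9) and its derivative we obtain

$$
\Delta_k\le K\Delta_{k+1},\qquad\Delta'_k\le K\Delta'_{k+1}+C\Delta_{k+1}.
$$

Hence $\Delta_k+\Delta_k'\le C(N+1)(K\gamma)^N$ for $k\le N$. The same estimate holds, in the $C^1$ norm, for the error on the duration of each of the $2N$ arcs. The omitted arcs have a total duration $O(\gamma^N)$ in that norm.

So the errors on the point $P_0$ and on its time are $O(\kappa^N)$ in $C^1$, for any $\kappa\in(K\gamma,1)$. The rest of the construction depends smoothly on these data, and the first assertion follows.

If $\bar\theta$ is regular, then near $\bar\theta$ and for large $N$, the matrices $D\mathcal S_N^\dagger$ are uniformly bounded left inverses of $D\mathcal S_N$. We can write

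$$
\theta^{i+1}-\bar\theta=D\mathcal S_{N_i}(\theta^i)^\dagger\big(D\mathcal S_{N_i}(\theta^i)(\theta^i-\bar\theta)-\mathcal S_{N_i}(\theta^i)\big).
$$

Replacing $\mathcal S_{N_i}$ by $\mathcal S$ in the last factor and using Taylor's formula, we get (23), where we may take $C\ge1$.

Choose $\delta<1$ small, $2C|\theta^0-\bar\theta|\le\delta$ and $4C^2\kappa^{N_0}\le\delta^2$. By induction, (23) gives $2C|\theta^i-\bar\theta|\le\delta^{2^i}$. The first $i$ iterations use $O(2^i)$ bang arcs, which gives the last assertion. $\square$

### 5.2 Perturbed problems

**Corollary 10.** *Assume (H1)-(H3), strict complementarity, qualification and (21). Assume also that the singular arcs lie in $(0,T)$ and have order at most two. Let $f_0,f_1,\phi,\eta,y^0$ depend smoothly on a finite dimensional parameter, the identity $[[f_1,f_0],f_1]=0$ being preserved near the arcs of order two. Then the nearby problems have a Pontryagin extremal with the same structure. Its junction times, including the chattering ones, and each of its switching times are $C^\infty$ functions of the parameter.*

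**Proof** The parameter enters $\Sigma$, the return map and $\Psi$ smoothly, and can be treated in Lemma 3 as a further component of $\xi$. So $\mathcal S$ is jointly smooth. The system is square and, by Theorem 8, its Jacobian is invertible. The IFT provides a smooth branch of zeros, which are extremals by the argument at the end of Section 4.1. $\square$

### 5.3 An example

Consider the minimization of $\frac12\int_0^Ty_1^2\,dt$, subject to $\dot y_1=y_2$, $\dot y_2=u$ and $|u|\le1$, with prescribed nonzero initial and final states. We write the cost as a third state. For large $T$, the solution chatters to the origin, rests there, and leaves it by chattering, see Zelikin and Borisov [1994]. The singular arc has order two, with $\beta=1$ and $\Upsilon=0$, and (H1)-(H3) hold.

Variations on the singular arc show that the constraints are qualified. Moreover $B_0(w,w)=\int_0^Tz_1^2\,dt$ with $\dot z_1=w$, so that (21) holds. Theorems 8 and 9 therefore apply. If the end points are not on the switching curves, Corollary 10 applies too, for instance to the pendulum $\dot y_2=u-\varepsilon\sin y_1$ with small $\varepsilon$.

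### 5.4 Related work and open cases

The existence of a bundle of chattering extremals over a singular manifold of order two, and the method of blowing up the return map, are due to Zelikin and Borisov [1994]. See also Kupka [1990], and Lokutsievskii [2014] for the associated Lagrangian manifolds. Section 3 is a self-contained version of this theory, giving the parameter estimates needed here, and we claim no novelty for the existence of the bundle. The sequence space argument of Lemma 3 follows the proof of the stable manifold theorem by Irwin [1970]. Backward integration from an approximate Fuller switching curve was used numerically, for a quantum control problem, by Robin et al. [2022].

For finitely many switchings, the terms of the series in (16) are classical, see Osmolovskii and Maurer [2012]. Agrachev and Motta [2026] develop Jacobi curves for finite concatenations of regular arcs. Identifying the kernel of the shooting mapping with the stationary points of a quadratic problem is the method of Bonnans [2013] and Aronna et al. [2013]. The contribution of the present paper is to carry out this identification across an accumulation of switchings (Lemmas 5 and 7), and to deduce the regularity criterion and the convergence of the truncated algorithm.

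We have not treated vector controls, arcs whose order is two only along the extremal, or chattering at junctions of order three or more. We also do not claim that (21) implies local optimality.
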